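\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Act}{\mathit{Active}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\App}{\mathit{App}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\atl}[3]{({\geq}\;#1\;#2\;#3)}

\title{On the Closure of Six Description Logics under Graph
Substitutions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Brenas, Echahed and Strecker showed that six description logics can
express their own weakest preconditions for nine elementary graph
actions, among them node merging and cloning. Their proof goes through
some fifty rewrite rules. We replace these rules by one counting lemma
that mentions no action. As in the original proof, formulas are read
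over a fixed domain that includes the nodes yet to be created, and edge
deletion removes a pair from a role. We also give brief proofs of the
accompanying results: closure of first-order logic, failure of closure
for $\mathcal{ALCQUO}$ with or without $\Self$, and soundness of the
Hoare calculus used in the original proof, with the node names of rules
kept local.
\end{abstract}

\section{Introduction}

A Hoare calculus turns a claim about a graph transformation into a
formula whose validity has to be checked. To hand that formula to a
reasoner for a logic $\Lo$, one must be able to say within $\Lo$ that
$\phi$ will hold after an action $a$. A logic in which this is always
possible is \emph{closed under substitutions}.

Brenas, Echahed and Strecker~\cite{BES18} (see also~\cite{BES18b})
developed such a calculus for rules that add, delete, label, merge and
clone nodes, and that add, delete and redirect edges. Their main
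technical result~\cite[Theorem~3]{BES18} is the closure of six
description logics. These are the extensions of $\mathcal{ALCUO}$ by any
of inverse roles, self-loops and counting, provided that counting comes
with inverse roles. The proof builds on~\cite{BES16} and treats each
pair of a constructor and an action separately. It lists some fifty
rules, and the rule for counting after a cloning has twelve subcases.

We give a short proof of that result (Theorem~\ref{th:dl} below), under
the conventions of the original proof, which
Section~\ref{sec:prelim} spells out. The idea is as follows. After any
action, the successors of a node $x$ are drawn from three kinds of sets:
the old successors of $x$, the old successors of a named node, and a
named node itself. The logic can count in each of these sets. Only the
first depends on $x$, and with inverse roles all the others are
concepts. So the sets can be made disjoint and the counts added. In a
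logic without counting, overlaps do not matter. One argument thus covers
all nine actions, both directions of a role and all six logics.

Several ingredients come from earlier work. Liu et al.~\cite{LLMW11}
express updates of description logic ABoxes by means of nominals and the
operator~$@$, and handle counting by treating named successors
separately. Their updates change edges between named individuals only,
whereas merging, cloning and redirection affect unboundedly many edges.
Ahmetaj et al.~\cite{ACOS14} compute preconditions by replacing each
symbol with its new definition, which is also our starting point. They
work in a logic with role union, difference and restriction, and our six
logics have none of these. Balbiani et al.~\cite{BEH10} eliminate edge
updates from a modal logic without counting. The case distinction in
Lemma~\ref{lem:count} is the usual one from translations of two-variable
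logic into modal logic~\cite{LSW01}, and our condition on clauses is
modelled on the safety condition for Datalog rules. No result of these
papers is assumed.

Section~\ref{sec:prelim} defines graphs and actions.
Sections~\ref{sec:grs} and~\ref{sec:verif} recall strategies and the
calculus, and prove soundness. Section~\ref{sec:logics} contains the
closure results, and Section~\ref{sec:concl} concludes. For the main
theorem it suffices to read Sections~\ref{sec:prelim} and~\ref{sec:dl}.

\section{Preliminaries}\label{sec:prelim}

Fix a set of basic concepts $c$, a set of basic roles $r$, a set of
\emph{names} $i,j,o,\dots$, and an infinite set $\Delta$ of potential
nodes.

\begin{definition}[Graph]
A \emph{logically decorated graph} $G$ has a set $N\subseteq\Delta$ of
nodes and a set of directed edges between them. Each node is labeled by
a set of concepts and each edge by a role. We put $\Act^G=N$, write
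$c^G$ for the set of nodes labeled $c$, and write $r^G$ for the set of
pairs $(x,y)$ with an $r$-edge from $x$ to $y$.
\end{definition}

The letter $A$ stands for a basic concept or $\Act$. Formulas are
evaluated in the structure with domain $\Delta$ and relations $A^G$ and
$r^G$, under a \emph{valuation} that maps names to $\Delta$. Two names
may have the same value, and we write $o$ for the value of $o$ as well.

\begin{definition}[Action]\label{def:action}
The \emph{elementary actions} are the following.
\begin{itemize}
\item $add_N(i)$ creates an isolated unlabeled node $i$, and $del_N(i)$
  removes $i$ together with its incident edges.
\item $add_C(i,c)$ puts the label $c$ on $i$, and $del_C(i,c)$ takes it
  off.
\item $add_E(i,j,r)$ creates an $r$-edge from $i$ to $j$, and
  $del_E(i,j,r)$ removes the $r$-edges from $i$ to $j$.
\item $i\gg j$ gives the target $j$ to every edge whose target is $i$.
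\item $mrg(i,j)$ replaces the graph by its image under the map that
  sends $j$ to $i$ and fixes the other nodes. Thus $i$ collects the
  labels and edges of both.
\item $cl(i,j,L_{in},L_{out},L_{l\_in},L_{l\_out},L_{l\_loop})$, whose
  last five arguments are sets of basic roles, creates a node $j$ with
  the basic labels of $i$. For $z\neq i$, an $r$-edge $z\to i$ is copied
  as $z\to j$ if $r\in L_{in}$, and an $r$-edge $i\to z$ as $j\to z$ if
  $r\in L_{out}$. An $r$-loop on $i$ is copied as $i\to j$ if
  $r\in L_{l\_in}$, as $j\to i$ if $r\in L_{l\_out}$, and as $j\to j$ if
  $r\in L_{l\_loop}$.
\end{itemize}
An elementary action $a$ is \emph{applicable} to $G$ if the node it
creates, if any, is outside $N$ and its other node arguments are in $N$.
Its result is written $G[a]$. An \emph{action} $\alpha$ is a sequence of
elementary actions, performed from left to right.
\end{definition}

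Two conventions here follow the closure proofs of~\cite{BES18}, where
these differ from its definitions. First, actions change neither the
domain nor the valuation. Creating or deleting a node changes $\Act$,
and one quantifies over existing nodes by relativizing to $\Act$.
Second, $del_E$ removes the pair $(i,j)$ from $r^G$. Deleting just one
of several parallel edges would make closure false, since the logics
cannot tell one edge from two parallel ones.

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l@{\quad}r@{\;}c@{\;}l@{\quad}l}
\hline
add_N(i) & \theta_{\Act} &=& \Act(x)\vee x=i\\
\hline
del_N(i) & \theta_A &=& A(x)\wedge x\neq i\\
         & \theta_r &=& r(x,y)\wedge x\neq i\wedge y\neq i\\
\hline
add_C(i,c) & \theta_c &=& c(x)\vee x=i & \text{this $c$ only}\\
del_C(i,c) & \theta_c &=& c(x)\wedge x\neq i & \text{this $c$ only}\\
\hline
add_E(i,j,r) & \theta_r &=& r(x,y)\vee(x=i\wedge y=j)
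   & \text{this $r$ only}\\
del_E(i,j,r) & \theta_r &=&
   (r(x,y)\wedge x\neq i)\vee(r(x,y)\wedge y\neq j)
   & \text{this $r$ only}\\
\hline
i\gg j & \theta_r &=& (r(x,y)\wedge y\neq i)\vee(r(x,i)\wedge y=j)\\
\hline
mrg(i,j) & \theta_A &=& (A(x)\wedge x\neq j)\vee(A(j)\wedge x=i)\\
 & \theta_r &=& (r(x,y)\wedge x\neq j\wedge y\neq j)\\
 & &\vee& (r(x,j)\wedge x\neq j\wedge y=i)\\
 & &\vee& (r(j,y)\wedge x=i\wedge y\neq j)\\
 & &\vee& (r(j,j)\wedge x=i\wedge y=i)\\
\hline
cl(i,j,\dots) & \theta_A &=& A(x)\vee(A(i)\wedge x=j)\\
 & \theta_r &=& r(x,y)\\
 & &\vee& (r(x,i)\wedge x\neq i\wedge y=j) & \text{if } r\in L_{in}\\
 & &\vee& (r(i,y)\wedge x=j\wedge y\neq i) & \text{if } r\in L_{out}\\
 & &\vee& (r(i,i)\wedge x=i\wedge y=j) & \text{if } r\in L_{l\_in}\\
 & &\vee& (r(i,i)\wedge x=j\wedge y=i) & \text{if } r\in L_{l\_out}\\
 & &\vee& (r(i,i)\wedge x=j\wedge y=j) & \text{if } r\in L_{l\_loop}\\
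\hline
\end{array}
\]
\caption{The elementary actions as formulas $\theta_A(x)$ and
$\theta_r(x,y)$. Where nothing is listed, $\theta_A=A(x)$ and
$\theta_r=r(x,y)$.}\label{fig:theta}
\end{figure}

Figure~\ref{fig:theta} restates Definition~\ref{def:action} in formulas,
essentially those used for first-order logic in~\cite{BES18}. That is,
whenever $a$ is applicable,
\begin{equation}\label{eq:theta}
A^{G[a]}=\{x\mid \theta_A(x)\text{ holds in }G\},\qquad
r^{G[a]}=\{(x,y)\mid \theta_r(x,y)\text{ holds in }G\}.
\end{equation}
Only redirection and merging need a comment. Under the map that sends
$p$ to $q$ and fixes everything else, the preimages of $z$ are $z$
itself if $z\neq p$, and $p$ if $z=q$. Applying this to the target of an
edge gives the entry for $i\gg j$. Applying it to a node, and to both
ends of an edge, gives the entries for $mrg(i,j)$.\footnote{Merging a
node with itself therefore does nothing. If it is meant to delete the
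node, add $x\neq j$ to $\theta_A$ and $x\neq j\wedge y\neq j$ to each
disjunct of $\theta_r$. No proof below changes.}

\begin{definition}[Substitution, closure]\label{def:subst}
For a formula $\phi$ and an elementary action $a$, we write $\phi[a]$
for a formula that uses only the names of $\phi$ and $a$ and has the
following property. For every graph $G$ and valuation such that $a$ is
applicable, $\phi[a]$ holds in $G$ iff $\phi$ holds in $G[a]$. A logic
$\Lo$ is \emph{closed under substitutions} if $\phi[a]$ can be chosen in
$\Lo$ for all $\phi\in\Lo$ and all $a$.
\end{definition}

For a logic that is not closed, $[a]$ is treated as an additional
constructor.

\section{Graph Rewriting Systems and Strategies}\label{sec:grs}

A \emph{rule} $\rho$ consists of a decorated graph whose nodes are
names, called its left-hand side, and an action $\alpha_\rho$. A
\emph{match} in $G$ maps the nodes and edges of the left-hand side to
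those of $G$. It preserves sources, targets and edge labels, and sends
each node to one that satisfies its labels. The \emph{local names} of
$\rho$ are the nodes of its left-hand side and the nodes that
$\alpha_\rho$ creates. We write $G\to_\rho G'$ if $G'=G[\alpha_\rho]$
when the former get their values from a match and the latter get fresh
values. A \emph{rewriting system} $\mathcal R$ is a set of rules.

\begin{definition}[Strategy]
The strategies over $\mathcal R$ are given, for $\rho\in\mathcal R$, by
\[ s ::= \epsilon\mid\rho\mid\rho!\mid\rho?\mid s;s\mid s\oplus s\mid s^*. \]
\end{definition}

The sentences $\App(\rho)$ and $\App(\rho!)$ say that $\rho$ has a
match. The sentences $\App(\epsilon)$, $\App(\rho?)$ and $\App(s^*)$ are
true. Further, $\App(s_0;s_1)=\App(s_0)$ and
$\App(s_0\oplus s_1)=\App(s_0)\vee\App(s_1)$. The relation
$G\Rightarrow_s G'$ is generated by four kinds of rules.
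\begin{enumerate}
\item If $G\to_\rho G'$, then $G\Rightarrow_s G'$ for
  $s\in\{\rho,\rho!,\rho?\}$.
\item $G\Rightarrow_\epsilon G$. If $\App(\rho)$ fails in $G$, then
  $G\Rightarrow_{\rho?}G$. If $\App(s)$ fails in $G$, then
  $G\Rightarrow_{s^*}G$.
\item If $G\Rightarrow_{s_0}G'$ or $G\Rightarrow_{s_1}G'$, then
  $G\Rightarrow_{s_0\oplus s_1}G'$. If
  $G\Rightarrow_{s_0}G''\Rightarrow_{s_1}G'$, then
  $G\Rightarrow_{s_0;s_1}G'$.
\item If $\App(s)$ holds in $G$ and
  $G\Rightarrow_s G''\Rightarrow_{s^*}G'$, then $G\Rightarrow_{s^*}G'$.
\end{enumerate}
Without a match, $\rho$ halts and $\rho!$ fails. As in the soundness
proof of~\cite{BES18}, neither then produces a graph.

\section{Verification}\label{sec:verif}

An \emph{annotated specification} $\{\Pre\}(\mathcal R,s)\{\Post\}$
consists of two formulas and a strategy in which each iteration carries
an invariant $\inv$. Local names are bound by their rule, so we rename
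them apart. Each occurrence of a rule in $s$ gets its own local names,
which appear in no other occurrence, in no label, in no invariant and in
neither $\Pre$ nor $\Post$. All other names have fixed values. We write
$G\models\phi$ if $\phi$ holds in $G$ for all values of the local names,
and call $\phi$ \emph{valid} if this is so for every $G$.

For $\alpha=a_1;\dots;a_k$ let $wp(\alpha,Q)=Q[a_k]\cdots[a_1]$. For
strategies let
\begin{align*}
wp(\epsilon,Q)&=Q, \qquad wp(s^*,Q)=\inv,\\
wp(\rho,Q)&=\App(\rho)\Rightarrow wp(\alpha_\rho,Q),\\
wp(\rho!,Q)&=\App(\rho)\wedge wp(\alpha_\rho,Q),\\
wp(\rho?,Q)&=wp(\rho,Q)\wedge(\neg\App(\rho)\Rightarrow Q),\\
wp(s_0;s_1,Q)&=wp(s_0,wp(s_1,Q)),\\
wp(s_0\oplus s_1,Q)&=wp(s_0,Q)\wedge wp(s_1,Q).
\end{align*}
The verification condition $vc(s,Q)$ is $\top$ except in three
cases:\footnote{Figure~8 of~\cite{BES18} prints $vc(s,Q)$ as the first
conjunct for $s^*$. The soundness proof there uses $vc(s,\inv)$, as we
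do.}
\begin{align*}
vc(s_0;s_1,Q)&=vc(s_0,wp(s_1,Q))\wedge vc(s_1,Q),\\
vc(s_0\oplus s_1,Q)&=vc(s_0,Q)\wedge vc(s_1,Q),\\
vc(s^*,Q)&=vc(s,\inv)\wedge(\inv\wedge\App(s)\Rightarrow wp(s,\inv))\\
 &\qquad\wedge(\inv\wedge\neg\App(s)\Rightarrow Q).
\end{align*}

\begin{theorem}[Soundness]
Let $\{\Pre\}(\mathcal R,s)\{\Post\}$ be an annotated specification with
local names renamed apart, and let
$(\Pre\Rightarrow wp(s,\Post))\wedge vc(s,\Post)$ be valid. If
$G\models\Pre$ and $G\Rightarrow_s G'$, then $G'\models\Post$.
\end{theorem}

\begin{proof}
This is the textbook argument for verification conditions~\cite{NK14}.
It suffices to show the following for all $s$ and $Q$ such that
$vc(s,Q)$ is valid and $Q$ has no local name of $s$: if
$G\models wp(s,Q)$ and $G\Rightarrow_s G'$, then $G'\models Q$. We use
induction on the derivation of $G\Rightarrow_s G'$.
\begin{enumerate}
\item There is a match, so $G\models wp(\alpha_\rho,Q)$. Give the local
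  names of $\rho$ the values used in the step, and the other local names
  arbitrary values. By Definition~\ref{def:subst}, $Q$ holds in $G'$.
  Since $Q$ has no local name of $\rho$, we get $G'\models Q$.
\item Here $G'=G$, and $Q$ follows from the definition of $wp$, together
  with the last conjunct of $vc$ in the case of an iteration.
\item Apply the induction hypothesis once for a choice and twice for a
  composition, noting that $wp(s_1,Q)$ has no local name of $s_0$.
\item We have $G\models\inv\wedge\App(s)$, hence $G\models wp(s,\inv)$.
  The induction hypothesis gives first $G''\models\inv$, and then
  $G'\models Q$. \qed
\end{enumerate}
\end{proof}

\section{Assertion Logics}\label{sec:logics}

\subsection{First-order logic}

Consider first-order logic with equality, with the predicates $A$ and
$r$, and with the names as constants.

\begin{theorem}
First-order logic, its $\forall^*\exists^*$ fragment and its
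two-variable fragment with counting are closed under substitutions.
\end{theorem}

\begin{proof}
As in~\cite{BES18}, replace each atom $A(u)$ by $\theta_A(u)$ and each
atom $r(u,v)$ by $\theta_r(u,v)$. This is correct by~\eqref{eq:theta},
because the domain and the valuation do not change. It adds no
quantifier and no variable. \qed
\end{proof}

\subsection{Description logics}\label{sec:dl}

The concepts and roles of $\mathcal{ALCUO}$ are
\[ C::=\top\mid A\mid o\mid\neg C\mid C\vee C\mid\exists R.C,
   \qquad R::=r\mid U. \]
A concept denotes a set $C^G\subseteq\Delta$, and we write $C(x)$ for
membership in it. The concept $o$ denotes $\{o\}$, the role $U$ denotes
$\Delta\times\Delta$, and $(\exists R.C)(x)$ means
$\exists y\,(R(x,y)\wedge C(y))$. A concept \emph{holds} in $G$ if it
denotes $\Delta$. Thus $\Act\Rightarrow C$ holds iff every node of $G$
satisfies $C$. There are three optional constructors:
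\begin{itemize}
\item $\mathcal I$: the inverse role $R^-$, where $R^-(x,y)$ means
  $R(y,x)$;
\item $\Self$: the concept $\exists R.\Self$, which at $x$ means
  $R(x,x)$;
\item $\mathcal Q$: the concept $\atl nRC$ for $n\geq1$, which at $x$
  means $\exists^{\geq n}y\,(R(x,y)\wedge C(y))$. Its negation is
  written $({<}\;n\;R\;C)$.
\end{itemize}
We identify $\exists R.C$ with $\atl 1RC$ in every logic. We also
identify $U^-$ with $U$, $(r^-)^-$ with $r$, $\exists r^-.\Self$ with
$\exists r.\Self$, and $\exists U.\Self$ with $\top$. All results hold
whether or not $\mathcal Q$ permits counting over $U$.

Let $\Lo$ be $\mathcal{ALCUO}$ with any of these constructors. A formula
$\phi(x)$ is \emph{expressible} if it is equivalent to $C(x)$ for a
concept $C$ of $\Lo$. Write $@_oC$ for $\exists U.(o\wedge C)$, which
expresses $C(o)$. For a role $R$ of $\Lo$ we have the dictionary
\begin{equation}\label{eq:dict}
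\setlength{\arraycolsep}{5pt}
\begin{array}{c|c|c|c|c|c}
x=o & o=o' & A(x) & A(o) & R(x,o) & R(o,o')\\
\hline
o & @_o o' & A & @_oA & \exists R.o & @_o\exists R.o'
\end{array}
\end{equation}
so all Boolean combinations of the atoms in the first row are
expressible. We need only one syntactic property of the formulas
$\theta_r$.

\begin{definition}[Clause]
An \emph{$R$-clause} is a conjunction of literals $z=o$ and $z\neq o$
with $z\in\{x,y\}$, and of at most one atom $R(u,v)$, where $u$ is $x$
or a name and $v$ is $y$ or a name. Each of $x$ and $y$ must occur in
this atom or in an equation.
\end{definition}

Every $\theta_r$ in Figure~\ref{fig:theta} is written as a disjunction
of $r$-clauses. The definition is symmetric, so
$\theta_{r^-}(x,y):=\theta_r(y,x)$ is a disjunction of $r^-$-clauses. It
defines the role $r^-$ of $G[a]$.

\begin{lemma}[Counting]\label{lem:count}
Let $R$ be a role and $C$ a concept of $\Lo$, and let $\theta$ be a
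disjunction of $R$-clauses. If $n=1$, or if $\Lo$ has both $\mathcal Q$
and $\mathcal I$, then $\exists^{\geq n}y\,(\theta(x,y)\wedge C(y))$ is
expressible.
\end{lemma}

\begin{proof}
In each clause choose a \emph{guard} $g$: the $R$-atom if it contains
$y$, and an equation $y=o$ otherwise. By~\eqref{eq:dict}, the conjuncts
without $y$ form a concept in $x$. Those with $y$, other than $g$, are
of the form $y=o$ or $y\neq o$. Hence $\theta\wedge C(y)$ is a
disjunction of formulas $D(x)\wedge g\wedge E(y)$, where $D$ and $E$ are
concepts.

The conditions $D(x)$ do not depend on $y$. Distinguish cases according
to which of them hold. Each case is described by a concept, so it
remains to express formulas
\[ \exists^{\geq n}y\,(\psi_0\vee\dots\vee\psi_m),
   \qquad \psi_k=g_k\wedge E_k(y). \]
Collect the disjuncts with guard $R(x,y)$ into the single disjunct
$\psi_0$, taking $E_0=\bot$ if there are none. Then
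$\psi_1,\dots,\psi_m$ do not contain $x$.

A single disjunct can be counted. For $1\leq p\leq n$, the formula
$\exists^{\geq p}y\,\psi_k$ is expressed by
\[
\begin{array}{l@{\qquad}l}
\atl pR{E_k} & \text{if $g_k$ is $R(x,y)$,}\\
@_o\atl pR{E_k} & \text{if $g_k$ is $R(o,y)$,}\\
@_oE_k\text{ for $p=1$, and $\bot$ for $p>1$,} & \text{if $g_k$ is $y=o$.}
\end{array}
\]
This settles $n=1$, since $\exists$ distributes over $\vee$.

For $n>1$ we have inverse roles, and $R(o,y)$ is equivalent to
$(\exists R^-.o)(y)$. So each $\psi_k$ with $k\geq1$ is equivalent to
$F_k(y)$ for a concept $F_k$. For all $k\geq0$, replace $E_k$ by
$E_k\wedge\neg F_{k+1}\wedge\dots\wedge\neg F_m$. This preserves the
disjunction and makes its disjuncts mutually exclusive. Therefore
\[
\exists^{\geq n}y\,(\psi_0\vee\dots\vee\psi_m)
\iff
\bigvee_{p_0+\dots+p_m=n}\ \bigwedge_{k:\,p_k>0}\exists^{\geq p_k}y\,\psi_k,
\]
where the $p_k$ are nonnegative integers. The right-hand side is
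expressible. \qed
\end{proof}

\begin{theorem}[Closure]\label{th:dl}
Let $\Lo$ be one of $\mathcal{ALCUO}$, $\mathcal{ALCUIO}$ and
$\mathcal{ALCQUIO}$, with or without $\Self$. For every concept $C$ of
$\Lo$ and every elementary action $a$ there is a concept $C[a]$ of $\Lo$
such that $C[a]^G=C^{G[a]}$ whenever $a$ is applicable to $G$. In
particular, $\Lo$ is closed under substitutions.
\end{theorem}

\begin{proof}
We use induction on $C$ and~\eqref{eq:theta}. The domain and the
valuation do not change, so $[a]$ fixes $\top$ and $o$, and commutes
with $\neg$, $\vee$ and quantification over $U$. Three cases remain.
\begin{itemize}
\item For $A$ we must express $\theta_A(x)$, which~\eqref{eq:dict} does.
\item For $\atl nRC$ with $R=r$ or $R=r^-$ we must express
  $\exists^{\geq n}y\,(\theta_R(x,y)\wedge C[a](y))$. If $n>1$, then
  $\Lo$ has $\mathcal Q$ and hence $\mathcal I$. So
  Lemma~\ref{lem:count} applies.
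\item For $\exists r.\Self$ we must express $\gamma(x,x)$ for each
  clause $\gamma$ of $\theta_r$. If $\gamma$ contains $r(x,y)$, use
  $\exists r.\Self$ and~\eqref{eq:dict}. Otherwise $\gamma$ contains an
  equation $x=o$ or $y=o$. Then $\gamma(x,x)$ is equivalent to
  $x=o\wedge\gamma(o,o)$, and~\eqref{eq:dict} applies. \qed
\end{itemize}
\end{proof}

\begin{example}
Individual rules can now be read off from Figure~\ref{fig:theta}. If $a$
is $i\gg j$, then
\[ (\exists r.C)[a]\equiv
   \exists r.(\neg i\wedge C[a])\vee(\exists r.i\wedge @_j(C[a])). \]
If $a$ clones $i$ as $j$ and $r\in L_{l\_loop}$, then, since $j$ is new,
\[ (\exists r.\Self)[a]\equiv\exists r.\Self\vee(j\wedge @_i\exists r.i). \]
The rule printed in~\cite{BES18} omits the conjunct $@_i\exists r.i$,
which is needed when $i$ has no $r$-loop.
\end{example}

Lemma~\ref{lem:count} introduces an inverse role at one point only, to
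avoid counting a common successor twice. This cannot be circumvented
\cite[Theorem~4]{BES18}. We use the counterexample of~\cite{BES18} with
one isolated node added, so that a direct induction replaces the
bisimulation argument.

\begin{theorem}
With or without $\Self$, the logic $\mathcal{ALCQUO}$ is not closed
under substitutions.
\end{theorem}

\begin{proof}
Let $G_1$ and $G_2$ have the same four unlabeled nodes $i,j,u,v$. Their
only edges are given by $r^{G_1}=\{(i,u),(j,v)\}$ and
$r^{G_2}=\{(i,u),(j,u)\}$. Let every name have the value $i$ or $j$.

We claim that each concept denotes the same set in both graphs, and that
this set contains $u$ iff it contains $v$. This is clear for $\top$,
$A$, $o$ and the $\Self$ concepts. It is preserved by Boolean operations
and by quantification over $U$ or over an empty role. It is also
preserved by $\atl nrC$: in both graphs $i$ and $j$ have exactly one
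successor, which is $u$ or $v$, and no other element has any.

So no concept separates $G_1$ from $G_2$. But $\exists U.\atl 2r\top$
holds in $G_1[mrg(i,j)]$ and not in $G_2[mrg(i,j)]$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

The closure theorem of~\cite{BES18} depends on the actions only through
the shape of their defining formulas. Any further action is covered by
the same proof if it defines concepts by Boolean combinations of the
atoms in~\eqref{eq:dict} and each role $r$ by a disjunction of
$r$-clauses. Examples are redirecting the outgoing edges of a node and
merging several named nodes at once. We have not tried to make $C[a]$
small, and we have not revisited the separate question of expressing
$\App(\rho)$ in a given logic.

\end{document}
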